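\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vote}{vote}

\title{Sharp limits on sketching semidefinite programs for clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To recover the communities of a stochastic block model quickly, one can solve a semidefinite program on a random induced subgraph and label the other vertices by majority vote.
The guarantees of Mixon--Xie and Abdalla--Bandeira for this method retain a constant fraction of the $n$ vertices.
We show that a fraction of order $1/\log n$ suffices if the vote is taken three times.
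We also find the sharp threshold for this fraction over all solvers: below it, no bounded number of votes does better than guessing.
Finally, by sketching walks in place of edges, we shrink the program to any growing order $k$ at the price of about $\log(n/k)/\log\log n$ rounds of local updates, and we prove that this price is asymptotically optimal.
\end{abstract}

\section{Introduction}

Semidefinite relaxations have some of the best guarantees in clustering, but their cost grows quickly with the number of objects.
A natural remedy is to give the solver a small summary of the data and then spread its answer to the remaining objects by cheap local operations.
This paper determines how small the summary can be for a graph with two planted communities.

We work in the balanced \textbf{stochastic block model}.
Fix $\alpha>\beta>0$, and for even $n$, put $p=(\alpha\log n)/n$ and $q=(\beta\log n)/n$.
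The graph $G\sim\mathsf{SBM}(n/2,n/2,p,q)$ has vertex set $[n]=S_1\sqcup S_2$ with $|S_1|=|S_2|$.
Its edges appear independently, with probability $p$ inside a community and $q$ across communities.
We write $A$ for the adjacency matrix and $g:=1_{S_1}-1_{S_2}$ for the planted labels.
Exact recovery means finding $\pm g$.

\begin{proposition}[\cite{ABH,MNS16}]
\label{prop.limit}
Exact recovery is possible with probability $1-o(1)$ if and only if $\sqrt\alpha-\sqrt\beta\geq\sqrt2$.
\end{proposition}

When the inequality is strict, semidefinite programming achieves exact recovery~\cite{Ban,HWX}.
The programs we consider take a symmetric matrix $H$ as input:
\begin{equation}
\label{eq.sdp}
\text{maximize}\quad\tr(HX)\quad\text{subject to}\quad\operatorname{diag}(X)=1,\quad X\succeq0.
\end{equation}
Let $J$ be the all-ones matrix, and let a subscript $V$ denote a principal submatrix or a subvector.
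Mixon and Xie~\cite{MX} proposed the following \textbf{sketch-and-solve} method:
\begin{itemize}
\item[1.] include each vertex in a sample $V$ independently with probability $\gamma$,
\item[2.] cluster $V$ by solving \eqref{eq.sdp} with $H=A_V-\mu J$, and
\item[3.] give every other vertex the majority label of its neighbors in $V$.
\end{itemize}
Their main theorem is part (a) below.
They conjectured the rate in part (b), which Abdalla and Bandeira later established.

\begin{proposition}
\label{prop.prior}
This method achieves exact recovery with probability $1-o(1)$ if either
\begin{itemize}
\item[(a)] {\rm\cite{MX}} $\mu$ is the edge density of $G$ and $\gamma>\frac{16}{3}\cdot\frac{2\alpha+\beta}{(\alpha-\beta)^2}$, or
\item[(b)] {\rm\cite{AB}} $\mu=\frac{p-q}{\log(p/q)}$ and $\gamma>\frac{2}{(\sqrt\alpha-\sqrt\beta)^2}$.
\end{itemize}
\end{proposition}

Both results keep a constant fraction of the vertices, and the savings disappear near the boundary in Proposition~\ref{prop.limit}.
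This is unavoidable with a single vote (see Section~6).
However, a vote costs just one pass over the edges, so it is much cheaper to repeat the vote than to enlarge the program.
Our results quantify the following principle:
\begin{center}
\textit{A sketch only needs to break the symmetry between the communities.}
\end{center}
Our first theorem identifies the critical sampling rate as
\[
\gamma_*:=\frac{2(\alpha+\beta)}{(\alpha-\beta)^2}\cdot\frac{1}{\log n}.
\]
Whenever exact recovery is possible at all, the program in step~2 achieves it at rate $80\gamma_*$, provided we round its solution and vote three times.
With a different solver, $80$ can be replaced by any constant larger than $1$.
With a constant smaller than $1$, no solver and no bounded number of local rounds does better than guessing, and no other nonadaptive choice of equally many entries of $A$ helps.
Our second theorem lets the sketch count walks between sampled vertices.
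A program of any order $k\to\infty$ then suffices, at the price of about $\log(n/k)/\log\log n$ rounds, and no solver whose answer has comparable length can use asymptotically fewer rounds.

Several ingredients come from earlier work.
Refining a rough clustering by local votes is a standard route to exact recovery~\cite{ABH,CRV,MNS16}, and our use of Grothendieck's inequality follows Gu\'edon and Vershynin~\cite{GV}.
The rate $\gamma_*$ puts the sampled graph at the Kesten--Stigum threshold, where weak recovery of a sparse block model becomes possible~\cite{Mas,MNS15,MNS18}.
That fact does not imply our converse, since the later rounds see a much denser graph.
Yun, Lelarge and Proutiere~\cite{YLP} showed that a random $\gamma$ fraction of the columns of $A$ suffices to label all but $o(n)$ vertices precisely when $\gamma\log n\to\infty$, and they used walks of length two between sampled vertices.
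Other subsampling methods appear in~\cite{BPS,RBKA}, and the inability of local algorithms to break symmetry is studied in~\cite{KMS}.
For very small $k$, our second method is essentially the power method, which with local refinement is known to achieve exact recovery~\cite{WZS}.

Section~2 shows that a few votes turn rough labels on the sample into exact labels everywhere.
Section~3 obtains such labels from \eqref{eq.sdp}, and Section~4 proves the lower bounds.
We assemble the two theorems in Section~5 and discuss them in Section~6.

\section{Exact recovery from a noisy sketch oracle}

Throughout, \textit{with high probability} means with probability $1-o(1)$, and constants may depend on $\alpha$ and $\beta$.
Put
\[
\bar p:=\tfrac{p+q}{2},\qquad\Delta:=\tfrac{p-q}{2},\qquad\theta:=\Delta/\bar p.
\]
Then $\E A_{uv}=\bar p+\Delta g_ug_v$ for $u\neq v$, and $\gamma_*n=\bar p/\Delta^2$.
The sample $V$ is drawn as in step~1, always with $\gamma=\Omega(1/\log n)$.
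We call $V$ \textbf{typical} if both $|V\cap S_i|$ are within $n^{2/3}$ of $\gamma n/2$, which holds with high probability.

A \textbf{sketch labeling} is a vector $x\in\{0,\pm1\}^V$ computed from $V$, $A_V$ and randomness independent of $G$.
We extend vectors by zero when needed and define
\[
\vote(x):=\sgn(Ax),\qquad\sgn(0):=0.
\]
This map is odd, so in the proofs we may replace $x$ by $-x$.
To analyze the last vote, we use the pessimistic margin
\[
M_v:=\sum_{u\notin V}A_{uv}g_ug_v-\sum_{u\in V}A_{uv}.
\]
For every $z\in\{0,\pm1\}^n$ and every vertex $v$, we have
\begin{equation}
\label{eq.margin}
g_v(Az)_v\geq M_v-2\,|\{u\notin V:A_{uv}=1,\ z_u\neq g_u\}|.
\end{equation}

\begin{lemma}
\label{lem.margin}
The margins satisfy the following.
\begin{itemize}
\item[(a)] If $\sqrt\alpha-\sqrt\beta>\sqrt2$ and $\gamma=o(1)$, then for some constant $\delta>0$, it holds that $\min_vM_v>\delta\log n$ with high probability.
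\item[(b)] If $\sqrt\alpha-\sqrt\beta\geq\sqrt2$ and $\gamma=O(1/\log n)$, then for every constant $K$, it holds that $\min_vM_v>K$ with high probability.
\end{itemize}
\end{lemma}

\begin{proof}
The vertices $u\neq v$ contribute independently to $M_v$.
A vertex in the community of $v$ contributes $1$ with probability $p(1-\gamma)$ and $-1$ with probability $p\gamma$.
Any other vertex contributes $-1$ with probability $q$.
With $t:=\frac12\log(\alpha/\beta)$ and $I:=\frac12(\sqrt\alpha-\sqrt\beta)^2$, we obtain
\begin{align*}
\log\E e^{-tM_v}
&\leq\tfrac n2\big(p(e^{-t}-1)+q(e^t-1)\big)+O(1+\gamma\log n)\\
&=-I\log n+O(1+\gamma\log n).
\end{align*}
For (a), this gives $\PP\{M_v\leq\delta\log n\}\leq n^{t\delta-I+o(1)}$, which is $o(1/n)$ for small $\delta$.

For (b), it gives $\E e^{-tM_v}=O(1/n)$.
Let $\tilde\PP$ have density proportional to $e^{-tM_v}$.
Under $\tilde\PP$, the contributions remain independent, and those from the other community sum to the negative of a binomial variable whose variance tends to infinity.
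Hence $\max_j\tilde\PP\{M_v=j\}=o(1)$, and
\[
\PP\{M_v\leq K\}=\E e^{-tM_v}\cdot\sum_{j\leq K}e^{tj}\,\tilde\PP\{M_v=j\}=o(1/n).
\]
In both cases, we finish with a union bound.
\end{proof}

We will twice use the following consequence of the Chernoff bound.
If $Y$ is a sum of independent indicators and $\delta>0$ is fixed, then
\begin{equation}
\label{eq.chernoff}
\E Y=o(\log n)\quad\Longrightarrow\quad
\PP\{Y\geq\delta\log n\}\leq\Big(\frac{e\,\E Y}{\delta\log n}\Big)^{\delta\log n}=n^{-\omega(1)}.
\end{equation}
We first treat labelings that are almost correct.

\begin{lemma}
\label{lem.two}
Suppose $\sqrt\alpha-\sqrt\beta>\sqrt2$, $\gamma\to0$ and $\gamma\log n\to\infty$.
Let $x$ be a sketch labeling such that $|\langle x,g_V\rangle|=(1-o(1))|V|$ with high probability.
Then $\vote^2(x)=\pm g$ with high probability.
\end{lemma}

\begin{proof}
Condition on a typical $V$, on $A_V$, and on $x$ with $\langle x,g_V\rangle=(1-o(1))|V|$.
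Then $1^\top x=o(|V|)$.
Fix any vertex $v$, and for $u\notin V\cup\{v\}$, put
\[
Y_u:=g_u\sum_{w\in V\setminus\{v\}}A_{uw}x_w.
\]
This variable has mean $(1+o(1))\Delta|V|\to\infty$ and variance at most $p|V|$.
By Chebyshev's inequality, $\PP\{Y_u\leq1\}=o(1)$, uniformly in $u$ and $v$.

If $u$ is a neighbor of $v$ with $\vote(x)_u\neq g_u$, then the event $\{A_{uv}=1,\,Y_u\leq1\}$ occurs.
These events have probability $o(p)$, and for distinct $u$, they depend on disjoint sets of pairs.
By \eqref{eq.chernoff} and a union bound, with high probability, every $v$ has fewer than $\frac\delta2\log n$ such neighbors, where $\delta$ comes from Lemma~\ref{lem.margin}(a).
Now apply \eqref{eq.margin} to $z=\vote(x)$.
\end{proof}

With a third vote, any constant correlation suffices, even if each vertex expects only boundedly many sampled neighbors.
The idea is that the first vote is biased toward the truth, and the second leaves errors so scattered that the third removes them.

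\begin{lemma}
\label{lem.three}
Suppose $\sqrt\alpha-\sqrt\beta\geq\sqrt2$, fix $\lambda,\rho>0$, and take $\gamma=\lambda\gamma_*$.
Let $x\in\{\pm1\}^V$ be a sketch labeling such that $1^\top x=o(|V|)$ and $|\langle x,g_V\rangle|\geq\rho|V|$ with high probability.
Then $\vote^3(x)=\pm g$ with high probability.
\end{lemma}

\begin{proof}
Condition on a typical $V$, on $A_V$, and on $x$ with $1^\top x=o(|V|)$ and $\rho_n:=\langle x,g_V\rangle/|V|\geq\rho$.
Note that $|V|\bar p\to d:=\lambda/\theta^2$.

\textit{First vote.}
Put $y:=\vote(x)$.
For $u\notin V$, the two counts of neighbors $w\in V$ with $x_w=\pm g_u$ are independent, with means
\[
\sum_{w\in V}\frac{1\pm g_ux_w}{2}(\bar p+\Delta g_ug_w)=\frac d2(1\pm\theta\rho_n)+o(1).
\]
Poisson approximation gives $\E[g_uy_u]=\phi(\rho_n)+o(1)$, where $\phi(s):=\E\sgn(P_+-P_-)$ for independent Poisson variables $P_\pm$ with means $\frac d2(1\pm\theta s)$.
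The function $\phi$ is continuous.
It is positive on $[\rho,1]$, since $P_+-P_-$ equals $j$ with $(\frac{1+\theta s}{1-\theta s})^j$ times the probability that it equals $-j$.
The variables $(y_u)_{u\notin V}$ are independent, so with high probability,
\begin{equation}
\label{eq.first}
\sum_{u\in S_i\setminus V}g_uy_u=(\phi(\rho_n)+o(1))\frac n2\qquad(i=1,2).
\end{equation}

\textit{Second vote.}
Condition further on all pairs that meet $V$.
This determines $y$, and we assume \eqref{eq.first}.
Put
\[
\delta:=\frac{\alpha-\beta}{8}\min_{[\rho,1]}\phi,\qquad
c:=\frac{\delta^2}{2\alpha+2\delta/3},\qquad K:=\lceil2/c\rceil.
\]
For $v\notin V$, let $Z_v:=g_v\sum_{u\notin V}A_{uv}y_u$, and call $v$ \textit{weak} if $Z_v\leq\delta\log n$.
By \eqref{eq.first},
\[
\E Z_v=(\phi(\rho_n)+o(1))\Delta n\geq(4\delta-o(1))\log n.
\]

We claim that with high probability, no vertex has $K$ weak neighbors.
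Since all degrees are at most $\log^2n$ with high probability, fix $v_0\in[n]$ and condition on its neighborhood, assumed to have at most this size.
Take a set $T$ of $K$ neighbors of $v_0$ outside $V$.
For $v\in T$, obtain $Z_v'$ from $Z_v$ by deleting the terms with $u\in T\cup\{v_0\}$.
The variables $Z'_v$ are independent, since they involve disjoint sets of pairs on which we have not conditioned.
For large $n$, each has mean at least $3\delta\log n$ and variance at most $\alpha\log n$, and $Z_v'\leq2\delta\log n$ whenever $v$ is weak.
By Bernstein's inequality, all of $T$ is weak with probability at most $n^{-cK}\leq n^{-2}$.
Summing over at most $\log^{2K}n$ choices of $T$ and $n$ choices of $v_0$ proves the claim.

\textit{Third vote.}
We now drop the conditioning.
By \eqref{eq.chernoff}, with high probability, every vertex has fewer than $\delta\log n$ neighbors in $V$.
In this event, $z:=\vote(y)$ agrees with $g$ at every vertex outside $V$ that is not weak.
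The claim and \eqref{eq.margin} then give $g_v(Az)_v\geq M_v-2K$ for all $v\in[n]$.
By Lemma~\ref{lem.margin}(b), these numbers are all positive with high probability.
\end{proof}

\section{The semidefinite program on a small sketch}

The previous section does not ask for exact labels on the sample, so we are free to round.
Given any maximizer $X$ of \eqref{eq.sdp}, take a leading eigenvector $w$ and split its entries at the median.
That is, maximize $\langle x,w\rangle$ over sign vectors $x$ with $|1^\top x|\leq1$.
We call $x$ a \textbf{rounded solution} for $H$.

Let $\|W\|_{\infty\to1}$ be the maximum of $s^\top Wt$ over sign vectors $s$ and $t$.
Grothendieck's inequality states that $\tr(WX)\leq K_G\|W\|_{\infty\to1}$ for every feasible $X$, where $K_G<1.783$~\cite{Kri}.

\begin{lemma}
\label{lem.round}
Let $k\to\infty$, and let $h\in\{\pm1\}^k$ satisfy $1^\top h=o(k)$.
Suppose a positive multiple of $H$ agrees off the diagonal with $hh^\top+W$, where
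\[
K_G\|W\|_{\infty\to1}+|h^\top Wh|\leq\delta k^2,\qquad\delta<\tfrac12.
\]
Then every rounded solution $x$ for $H$ satisfies $|\langle x,h\rangle|\geq(1-2\delta-o(1))k$.
\end{lemma}

\begin{proof}
The diagonal of $H$ does not affect the maximizers.
Comparing $X$ with the feasible point $hh^\top$ gives
\[
h^\top Xh\geq k^2+h^\top Wh-\tr(WX)\geq(1-\delta)k^2.
\]
Assume $\langle w,h\rangle\geq0$, and put $c:=\cos^2\angle(w,h)$.
The two largest eigenvalues $\sigma_1\geq\sigma_2$ of $X$ sum to at most $k$, so
\[
h^\top Xh\leq k(\sigma_1c+\sigma_2(1-c))\leq k^2\max(c,\tfrac12).
\]
Thus $c\geq1-\delta$.
Changing $o(k)$ entries of $h$ produces a sign vector $h'$ with $|1^\top h'|\leq1$, and so $\angle(x,w)\leq\angle(h',w)\leq\angle(h,w)+o(1)$.
It follows that $\angle(x,h)\leq2\angle(w,h)+o(1)$, and therefore $\cos\angle(x,h)\geq2c-1-o(1)$.
\end{proof}

From now on, $\mu$ denotes the edge density of the subgraph induced by $V$.
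Unlike the density of $G$, it depends only on $A_V$, so a rounded solution for $A_V-\mu J$ is a sketch labeling.
Given a typical $V$ of size $m$, the variable $\mu$ has mean $\bar p+\Delta\frac{(1^\top g_V)^2-m}{m(m-1)}$ and variance at most $p/\binom m2$.
Hence, with high probability,
\begin{equation}
\label{eq.decomp}
A_V-\mu J=\Delta g_Vg_V^\top+(A-\E A)_V+(\bar p-\mu)J-pI,\qquad|\bar p-\mu|\leq\tfrac1n.
\end{equation}

\begin{lemma}
\label{lem.sparse}
Let $\gamma=\lambda\gamma_*$ with $\lambda=\lambda(n)\geq80$.
With high probability, every rounded solution $x$ for $A_V-\mu J$ satisfies
\[
|\langle x,g_V\rangle|\geq\Big(1-\frac{8.8}{\sqrt\lambda}-o(1)\Big)|V|.
\]
\end{lemma}

\begin{proof}
Condition on a typical $V$, and put $k:=|V|$ and $N:=(A-\E A)_V$.
For sign vectors $s$ and $t$, the sum $s^\top Nt=\sum_{i<j}(s_it_j+s_jt_i)N_{ij}$ has independent centered terms bounded by $2$, and its variance is at most $v:=(2+o(1))k^2\bar p$.
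By Bernstein's inequality, it exceeds $\sqrt{2va}+2a/3$ with probability at most $e^{-a}$.
Take $a=1.39k$.
Since $\log4<1.39$, a union bound shows that with high probability,
\[
\|N\|_{\infty\to1}\leq(2.36\sqrt{k\bar p}+0.93)k.
\]
Next, $k\Delta\geq k\Delta^2/\bar p=(1+o(1))\lambda$.
In particular, $v=o(\Delta^2k^4)$, and so $g_V^\top Ng_V=o(\Delta k^2)$ with high probability.
By \eqref{eq.decomp}, we may apply Lemma~\ref{lem.round} with $h=g_V$, $W=(N+(\bar p-\mu)J)/\Delta$ and
\[
\delta=1.783\Big(\frac{2.36}{\sqrt\lambda}+\frac{0.93}{\lambda}\Big)+o(1)\leq\frac{4.4}{\sqrt\lambda}+o(1)<\frac12.\qedhere
\]
\end{proof}

A much smaller sample consists mostly of isolated vertices, but these vertices are still joined by walks.
To exploit this, we sample from a power of $A_V-\mu J$.
We will use two known estimates, in which $\|\cdot\|$ denotes the spectral or Euclidean norm.
First, $\|A-\E A\|=O(\sqrt{\log n})$ with high probability~\cite[Theorem~5]{HWX}.
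Second, if $R$ is a symmetric $m\times m$ matrix with zero diagonal and $U$ contains each index independently with probability $\nu$, then \cite[Theorem~1.5]{RV} gives
\begin{equation}
\label{eq.rv}
\E\|R_U\|_{\infty\to1}\leq C\Big(\nu^2\|R\|_{\infty\to1}+\nu^{3/2}\sum_j\|Re_j\|\Big)\leq2C\nu^{3/2}m\|R\|
\end{equation}
for an absolute constant $C$.
Define
\[
r_*(k):=\frac{\log(n/k)}{\log\log n}.
\]

\begin{lemma}
\label{lem.walk}
Fix $\epsilon>0$, let $k\to\infty$ with $k\leq n/\log n$, and put $\ell:=\lceil(1+\epsilon)r_*(k)\rceil$.
Draw $V$ at rate $\gamma=1/\log\log n$, draw $U\subseteq V$ at rate $\nu=k/|V|$, and put $B:=A_V-\mu J$.
If $x$ is a rounded solution for $(B^\ell)_U$, then with high probability,
\[
|\langle\sgn(B^\ell x),g_V\rangle|=(1-o(1))|V|.
\]
\end{lemma}

\begin{proof}
Put $m:=|V|$.
By \eqref{eq.decomp}, we may condition on a typical $V$ and a graph $G$ for which $\|B-\Delta g_Vg_V^\top\|=O(\sqrt{\log n})$.
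Since $\Delta m=(\log n)^{1-o(1)}$, Weyl's inequality shows that $B$ has leading eigenvalue $\sigma=(1+o(1))\Delta m$, while its other eigenvalues are $O(\sqrt{\log n})$ in absolute value.
By the Davis--Kahan theorem, there is a leading eigenvector $w$ with $\|w\|=\sqrt m$ and $\|w-g_V\|=o(\sqrt m)$.
Consequently,
\[
m\sigma^{-\ell}B^\ell=ww^\top+mR,\qquad
\|R\|^2\leq(\log n)^{-(1-o(1))\ell}\leq(k/n)^{1+\epsilon/2}=o(\nu).
\]

Let $R^\circ$ be the off-diagonal part of $R$, so that $\|R^\circ\|\leq2\|R\|$.
Averaging over $U$ and applying \eqref{eq.rv}, we get
\[
\E\|mR^\circ_U\|_{\infty\to1}=o(\nu^2m^2)=o(k^2),\qquad
\E\|w_U-g_U\|_1=\nu\|w-g_V\|_1=o(k).
\]
By Markov's inequality, these two norms are $o(k^2)$ and $o(k)$ with high probability.
By Chebyshev's inequality, we may also assume $|U|=(1+o(1))k$ and $1^\top g_U=o(k)$.
Then $W:=w_Uw_U^\top-g_Ug_U^\top+mR^\circ_U$ satisfies $\|W\|_{\infty\to1}=o(k^2)$.
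Lemma~\ref{lem.round} gives $|\langle x,g_U\rangle|=(1+o(1))k$, and hence $|\langle x,w\rangle|=(1+o(1))k$.
Finally,
\[
\frac mk\sigma^{-\ell}B^\ell x=\frac{\langle x,w\rangle}{k}w+\frac mkRx,\qquad
\Big\|\frac mkRx\Big\|=o\Big(\frac mk\sqrt{\nu k}\Big)=o(\sqrt m).
\]
The left-hand vector is within $o(\sqrt m)$ of $\pm g_V$, so all but $o(m)$ of its signs agree with $\pm g_V$.
\end{proof}

\section{Sketches that are too small}

For the lower bounds, we take $g$ to be uniform among balanced sign vectors, and we allow far more than majority votes.
Suppose the solver broadcasts a message to all vertices.
We call $f\in[-1,1]^n$ an \textbf{$r$-round extension} of this message if each $f_v$ is a function of the message and of the rows of $A$ indexed by vertices at distance less than $r$ from $v$.
These functions are arbitrary, and they may use $\alpha$, $\beta$, the vertex names, and shared randomness independent of $(g,G)$.
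For example, $\vote^r(x)$ is an $r$-round extension of $x$.
Our bounds are uniform over these functions, so we fix the shared randomness in the proofs.

We first let the message be the entire sketch.
The proof adapts the second moment method for likelihood ratios (see~\cite{MNS15}) to observations that are partly adaptive.

\begin{lemma}
\label{lem.oblivious}
Fix $\lambda\in(0,1)$ and $\epsilon>0$.
Let $\mathcal Q$ be a fixed set of at most $\frac12(\lambda\gamma_*n)^2$ vertex pairs, and let $r\leq(\frac12-\epsilon)\log n/\log\log n$.
Then every $r$-round extension $f$ of $(A_e)_{e\in\mathcal Q}$ satisfies $\E\langle f,g\rangle^2=o(n^2)$, uniformly in $\mathcal Q$ and $f$.
\end{lemma}

\begin{proof}
For a pair $e=\{i,j\}$, write $g_e:=g_ig_j$, and similarly for other sign vectors.
Let $\PP_0$ be the Erd\H os--R\'enyi law with edge probability $\bar p$.
Given $g$, the likelihood ratio of $A_e$ with respect to $\PP_0$ is $1+g_ey_e$, where
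\[
y_e:=\frac{\Delta(A_e-\bar p)}{\bar p(1-\bar p)},\qquad|y_e|\leq1,\qquad\E_0y_e=0,\qquad
\kappa:=\E_0y_e^2=\frac{1+o(1)}{\gamma_*n}.
\]

\textit{Step 1: what two vertices see.}
Fix vertices $u$ and $v$.
Let $\mathcal B$ be the set of vertices at distance less than $r$ from $\{u,v\}$, and let $\mathcal P$ consist of $\mathcal Q$ and all pairs that meet $\mathcal B$.
The transcript $(\mathcal B,(A_e)_{e\in\mathcal P})$ determines $f_uf_v$.
A graph produces a given attainable transcript precisely when it agrees with that transcript on $\mathcal P$.
Therefore, given $g$, the likelihood ratio of the transcript is
\[
L_g:=\prod_{e\in\mathcal P}(1+g_ey_e).
\]

Put $m:=n^{(1-\epsilon)/2}$ and $\mathcal E:=\{|\mathcal B|\leq m\}$.
Under any law with independent edges of probability at most $5\bar p$, counting paths gives $\E|\mathcal B|\leq2(5n\bar p)^r=o(m)$.
Thus $\mathcal E$ fails with probability $o(1)$, uniformly over such laws.
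Changing measure and applying Cauchy--Schwarz, we find that
\[
\E[g_ug_vf_uf_v]\leq\sqrt{s_{uv}}+o(1),\qquad
s_{uv}:=\E_0\big[1_{\mathcal E}\,(\E_g[g_ug_vL_g])^2\big].
\]
By concavity of the square root, it suffices to show that $n^{-2}\sum_{u,v}s_{uv}=o(1)$.

\textit{Step 2: removing the neighborhoods.}
Let $g'$ be an independent copy of $g$, and put $\tau_i:=g_ig_i'$.
Given $g$ and $g'$, let $\tilde\PP$ be the law with independent edges under which $A_e$ has density $(1+g_ey_e)(1+g_e'y_e)/(1+\kappa\tau_e)$ with respect to $\PP_0$.
Its edge probabilities are at most $5\bar p$ for large $n$.
The same change of measure on transcripts gives
\[
s_{uv}=\E_{g,g'}\bigg[\tau_u\tau_v\,\Lambda(\tau)\,\tilde\E\Big[1_{\mathcal E}\prod_{e\in\mathcal P\setminus\mathcal Q}(1+\kappa\tau_e)\Big]\bigg],\qquad
\Lambda(\tau):=\prod_{e\in\mathcal Q}(1+\kappa\tau_e).
\]
Define
\[
h(\tau):=\max_i\Big|\sum_{j\neq i:\,\{i,j\}\notin\mathcal Q}\tau_j\Big|,\qquad
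\zeta(\tau):=\kappa(mh(\tau)+m^2)+\kappa^2mn.
\]
On $\mathcal E$, we have $|\sum_{e\in\mathcal P\setminus\mathcal Q}\tau_e|\leq mh+m^2$, by summing over endpoints in $\mathcal B$ and correcting for the pairs counted twice.
Since $|\log(1+a)-a|\leq a^2$ for $|a|\leq\frac12$, the product over $\mathcal P\setminus\mathcal Q$ then lies between $e^{-\zeta}$ and $e^\zeta$.
Hence the inner expectation is within $e^\zeta-1+o(1)$ of $1$, and
\begin{equation}
\label{eq.average}
\frac1{n^2}\sum_{u,v}s_{uv}\leq\E_{g,g'}[\Lambda(\tau)\Xi(\tau)],\qquad
\Xi(\tau):=\Big(\frac{1^\top\tau}{n}\Big)^2+e^{\zeta(\tau)}-1+o(1).
\end{equation}

\textit{Step 3: averaging over $\tau$.}
Let $\pi$ be the density of $\tau$ with respect to the uniform measure on $\{\pm1\}^n$.
In this step, all norms and expectations refer to the uniform measure.
Fix $s\in(1,1/\lambda)$ and define $t$ by $1/s+2/t=1$.
By H\"older's inequality, the bound in \eqref{eq.average} is at most $\|\Lambda\|_s\|\pi\|_t\|\Xi\|_t$.
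We estimate these factors in turn.

Put $b:=\tanh(s\kappa)\leq s\kappa$.
Then $(1+\kappa\tau_e)^s\leq e^{s\kappa\tau_e}=\cosh(s\kappa)(1+b\tau_e)$, and $\cosh(s\kappa)^{|\mathcal Q|}=O(1)$.
The expectation of $\prod_{e\in\mathcal Q}(1+b\tau_e)$ is the sum of $b^{|\Gamma|}$ over the subsets $\Gamma\subseteq\mathcal Q$ with all degrees even.
Each such $\Gamma$ is an edge-disjoint union of cycles.
If $Q$ is the adjacency matrix of $\mathcal Q$, then the number of $j$-cycles is at most $\tr(Q^j)\leq\|Q\|_F^j\leq(\lambda\gamma_*n)^j$.
Since $b\lambda\gamma_*n\leq s\lambda+o(1)$ and $s\lambda<1$, we obtain
\[
\E\Lambda^s\leq O(1)\prod_{\text{cycles }\Gamma\subseteq\mathcal Q}(1+b^{|\Gamma|})
\leq O(1)\exp\Big(\sum_{j\geq3}(b\lambda\gamma_*n)^j\Big)=O(1).
\]

Next, suppose $\tau$ has $a$ positive entries.
Both $g$ and $g'$ are balanced precisely when $g$ is balanced on each level set of $\tau$.
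Thus $\pi(\tau)=0$ for odd $a$, and otherwise
\[
\pi(\tau)=2^n\binom a{a/2}\binom{n-a}{(n-a)/2}\binom n{n/2}^{-2}=O\bigg(\frac{n}{\sqrt{(a+1)(n-a+1)}}\bigg).
\]
This is always $O(\sqrt n)$, and it is $O(1)$ outside the event $\{|a-\frac n2|>\frac n4\}$, which has probability $e^{-\Omega(n)}$.
Hence $\|\pi\|_t=O(1)$.

Finally, $\E e^{h/\sqrt n}\leq2n\sqrt e$, and $\kappa m\sqrt n=O(n^{-\epsilon/2}\log n)$.
By Jensen's inequality, $\E e^{t\kappa mh}\leq(2n\sqrt e)^{t\kappa m\sqrt n}=1+o(1)$.
The other terms of $\zeta$ are $o(1)$, so $\E(e^\zeta-1)^t\leq\E e^{t\zeta}-1=o(1)$.
Since $1^\top\tau/n$ is bounded and tends to zero in probability, we conclude that $\|\Xi\|_t=o(1)$.
\end{proof}

Lemma~\ref{lem.oblivious} does not cover the sketch in Lemma~\ref{lem.walk}, which depends on many more entries of $A$.
We therefore let the solver see everything and restrict only the length of its message.
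To take a union bound over messages, we need a tail bound for averages of adaptive local computations.

A \textbf{decision tree} reads distinct coordinates of its input one at a time, using the values seen so far to decide what to read next and when to stop.
The following lemma is an adaptive analogue of the tail bound for read-$k$ families~\cite{GLSS}.
We prove it by applying the first-level case of the Schramm--Steif argument~\cite{SS} after a random restriction; see~\cite{EKLM} for a related use of restrictions.

\begin{lemma}
\label{lem.trees}
Let $\omega_1,\ldots,\omega_N$ be independent with finite ranges, and let $T_1,\ldots,T_n$ be decision trees with input $\omega$.
Let $w(\omega)$ be the largest fraction of these trees that read a common coordinate.
Let $\mathcal F$ be a finite family of functions of the form $F=\frac1n\sum_v\varphi_v$, where $\varphi_v\in[-1,1]$ is determined by what $T_v$ reads.
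Then for $\delta>0$ and $t\in(0,1]$,
\[
\PP\Big\{\max_{F\in\mathcal F}|F-\E F|\geq t\Big\}
\leq\frac{\PP\{w>\delta\}}{\delta}+2|\mathcal F|\exp\Big(-\frac{t^2}{4\delta(2+\log N)}\Big).
\]
\end{lemma}

\begin{proof}
Reveal the coordinates in an independent uniformly random order.
Let $\E_j$ and $\PP_j$ denote conditioning on the first $j$ indices and their values.
Fix $F\in\mathcal F$ and $j<N$, and for each unrevealed $e$, put $\psi_e:=\E_j[F\,|\,\omega_e]-\E_jF$.
The next increment of the martingale $(\E_jF)_j$ is $\psi_e$ for a uniformly random unrevealed $e$.

Whether $T_v$ reads $e$ does not depend on $\omega_e$, and when $T_v$ does not read $e$, changing $\omega_e$ leaves $\varphi_v$ unchanged.
This has two consequences.
First, $|\psi_e|\leq2\E_jw$.
Second, if $\Psi_v$ denotes the sum of $\psi_e$ over the unrevealed coordinates that $T_v$ reads, then
\[
S:=\sum_e\E_j\psi_e^2=\sum_e\E_j[F\psi_e]=\frac1n\sum_v\E_j[\varphi_v\Psi_v].
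\]
The event that $T_v$ reads $e$ and later reads $e'$ does not depend on $\omega_{e'}$, so the cross terms in $\E_j\Psi_v^2$ vanish.
By Cauchy--Schwarz,
\[
S^2\leq\frac1n\sum_v\E_j\Psi_v^2=\sum_e\Big(\frac1n\sum_v\PP_j\{T_v\text{ reads }e\}\Big)\E_j\psi_e^2\leq S\,\E_jw.
\]
Thus the next increment has conditional variance $S/(N-j)\leq\E_jw/(N-j)$.

Stop at the first $j$ for which $\PP_j\{w>\delta\}>\delta$.
This stopping time is the same for all $F$, and by Doob's inequality, it is finite with probability at most $\PP\{w>\delta\}/\delta$.
Before stopping, $\E_jw\leq2\delta$.
Each stopped martingale therefore has increments bounded by $b:=4\delta$ and total conditional variance at most $v:=2\delta(1+\log N)$.
By Freedman's inequality~\cite{Fre}, it deviates by $t$ or more with probability at most $2\exp(-t^2/(2v+2bt/3))$.
A union bound over $\mathcal F$ completes the proof.
\end{proof}

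\begin{lemma}
\label{lem.message}
There is a constant $C=C(\alpha)$ with the following property.
Suppose $b\geq\log n$ and $b\,(C\log n)^{r+1}=o(n)$.
If $f$ is an $r$-round extension of a $b$-bit message, which may depend arbitrarily on $G$ and $g$, then $\langle f,g\rangle/n\to0$ in probability.
\end{lemma}

\begin{proof}
For now, let $g$ have independent uniform signs.
For each pair $e=\{i,j\}$, independently draw $\xi_e\in\{0,1,2\}$ with probabilities $1-p$, $p-q$ and $q$.
Make $e$ an edge of $G$ if $\xi_e=2$, or if $\xi_e=1$ and $g_i=g_j$.
Then $G$ is contained in the Erd\H os--R\'enyi graph $G^+$ with edge set $\{e:\xi_e\neq0\}$.

We apply Lemma~\ref{lem.trees} to $\omega=(g,\xi)$, which has $N\leq n^2$ coordinates.
The tree $T_v$ performs breadth-first search from $v$ in $G^+$.
It reads $\xi_e$ for each pair with an endpoint at distance less than $r$, and it reads $g_u$ for each $u$ at distance at most $r$.
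For a fixed string $a$, let $f^a$ be the output when the message is replaced by $a$.
Then $g_vf^a_v$ is determined by what $T_v$ reads.
Moreover, $F_a:=\langle f^a,g\rangle/n$ has mean zero, since negating $g$ does not change $G$.

Choose $C\geq1$ so that all degrees in $G^+$ are at most $C\log n-1$ with probability at least $1-n^{-2}$.
A coordinate is read only by trees rooted within distance $r$ of one of at most two vertices, so this event implies $w\leq\delta:=2(C\log n)^r/n$.
By assumption, $1/(\delta\log n)=\omega(b)$.
For each fixed $t\in(0,1]$, it follows that
\[
\PP\Big\{\max_a|F_a|\geq t\Big\}\leq\frac1n+2^{b+1}e^{-\omega(b)}=O(1/n).
\]
Conditioning on $1^\top g=0$ restores our model and multiplies this bound by $O(\sqrt n)$.
\end{proof}

\section{Main results}

Our first theorem concerns the sketch of Mixon and Xie.
It lowers the sampling rates in Proposition~\ref{prop.prior} by a factor of order $\log n$ and locates the threshold.
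As in Section~4, the impossibility statements take $g$ to be uniformly random.

\begin{theorem}[sharp sampling threshold]
\label{thm.threshold}
Suppose $\sqrt\alpha-\sqrt\beta\geq\sqrt2$.
Fix $\lambda>0$, draw $G\sim\mathsf{SBM}(n/2,n/2,p,q)$, and include each vertex in $V$ independently with probability
\[
\gamma=\lambda\cdot\frac{2(\alpha+\beta)}{(\alpha-\beta)^2\log n}.
\]
\begin{itemize}
\item[(a)] If $\lambda\geq80$ and $x$ is a rounded solution of \eqref{eq.sdp} for $A_V-\mu J$, then $\vote^3(x)=\pm g$ with probability $1-o(1)$.
\item[(b)] If $\lambda>1$, then one can compute $x$ from the subgraph induced by $V$ in time $O(n\log n)$ so that $\vote^3(x)=\pm g$ with probability $1-o(1)$.
\item[(c)] If $\lambda<1$ and $r\leq(\frac12-\epsilon)\log n/\log\log n$ for a fixed $\epsilon>0$, then every $r$-round extension $f$ of $(V,A_V)$ satisfies $\langle f,g\rangle/n\to0$ in probability.
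The same holds for any other $\binom{|V|}{2}$ entries of $A$ whose positions are independent of $(g,G)$.
\end{itemize}
\end{theorem}

For (b), we replace the semidefinite program with the following solver, which may use the model parameters.

\begin{proposition}[{\cite[Theorem~2.9]{MNS18}}]
\label{prop.mns}
For every $\lambda'>1$, there is $\rho>0$ such that the following holds.
Give $k$ vertices independent uniform signs $h$, and join pairs independently with probability $a/k$ if their signs agree and $b/k$ otherwise, where $a=a(k)$ and $b=b(k)$ are bounded and $(a-b)^2\geq2\lambda'(a+b)$.
Then an algorithm running in time $O(k\log^2k)$ finds $x\in\{\pm1\}^k$ with $|\langle x,h\rangle|\geq\rho k$ with probability $1-o(1)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm.threshold}]
Since $8.8/\sqrt{80}<0.99$, part (a) follows from Lemma~\ref{lem.sparse} and Lemma~\ref{lem.three} with $\rho=0.01$.

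For (b), list $V$ in random order and put $k:=|V|$.
The independent binomial variables $|V\cap S_1|$ and $|V\cap S_2|$ are jointly within $O(\gamma)=o(1)$ of independent Poisson variables in total variation.
In the Poisson model, the listed vertices have independent uniform labels given $k$.
With high probability, $a:=kp$ and $b:=kq$ are bounded and
\[
\frac{(a-b)^2}{2(a+b)}=\frac{k}{\gamma_*n}\geq\frac{1+\lambda}{2}.
\]
Thus Proposition~\ref{prop.mns} supplies $x'$ with $|\langle x',g_V\rangle|\geq\rho k$ with high probability, in time $O(k\log^2k)=O(n\log n)$.

It remains to balance $x'$.
After negating if necessary, $s:=1^\top x'/k\geq0$.
Obtain $x$ by flipping each positive entry independently with probability $s/(1+s)$.
Then $x_i$ has conditional mean $(x_i'-s)/(1+s)$.
Since $1^\top g_V=o(k)$, Hoeffding's inequality gives $1^\top x=o(k)$ and $|\langle x,g_V\rangle|\geq\rho k/3$ with high probability.
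Now apply Lemma~\ref{lem.three}.

For (c), we have $\binom{|V|}2\leq\frac12(\frac{1+\lambda}{2}\gamma_*n)^2$ with high probability.
Condition on the positions of the observed entries and apply Lemma~\ref{lem.oblivious} with $\frac{1+\lambda}{2}$ in place of $\lambda$.
\end{proof}

Our second theorem describes the trade-off between the order of the program and the number of rounds when the sketch may use more of the graph.

\begin{theorem}[order versus rounds]
\label{thm.tradeoff}
Suppose $\sqrt\alpha-\sqrt\beta>\sqrt2$.
Fix $\epsilon\in(0,1)$, let $k\to\infty$ with $k\leq n/\log n$, and recall that $r_*(k)=\log(n/k)/\log\log n$.
\begin{itemize}
\item[(a)] Take $\ell=\lceil(1+\epsilon)r_*(k)\rceil$, $U$ and $B$ as in Lemma~\ref{lem.walk}, and let $x$ be a rounded solution of \eqref{eq.sdp} for $(B^\ell)_U$.
With probability $1-o(1)$, this program has order $(1+o(1))k$ and
\[
\vote^2(\sgn(B^\ell x))=\pm g.
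\]
This output is an $(\ell+2)$-round extension of a message with $|U|+O(\log^3n)$ bits.
\item[(b)] If $r\leq(1-\epsilon)r_*(k)-1$, then every $r$-round extension $f$ of any message with $O(k+\log^3n)$ bits satisfies $\langle f,g\rangle/n\to0$ in probability.
\end{itemize}
\end{theorem}

For example, fix $c\in(0,1)$.
For a program of order $n^c$, the optimal number of rounds is $(1-c+o(1))\log n/\log\log n$.

\begin{proof}[Proof of Theorem~\ref{thm.tradeoff}]
For (a), the vector $\sgn(B^\ell x)$ is a sketch labeling of $V$, so exact recovery follows from Lemmas~\ref{lem.walk} and~\ref{lem.two}.
The sets $U$ and $V$ are shared randomness.
Let the message consist of $x$, $\mu$ and the numbers $1^\top B^jx$ for $j<\ell$.
These numbers are rational with $O(\ell\log n)$ bits each, and $\ell=O(\log n)$.
Given the message, each update $B^{j+1}x=A_VB^jx-\mu(1^\top B^jx)1$ takes one round, as does each vote.

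For (b), take $C$ from Lemma~\ref{lem.message}.
Since $r_*(k)\geq1$, for large $n$ we have
\[
(C\log n)^{r+1}\leq(C\log n)^{(1-\epsilon)r_*(k)}\leq(n/k)^{1-\epsilon/2}.
\]
The product of this quantity with $k+\log^3n$ is $o(n)$, so Lemma~\ref{lem.message} applies.
\end{proof}

\section{Discussion}

Two additional votes reduce the order of the semidefinite program from $\Theta(n)$ to $\Theta(n/\log n)$, and further rounds reduce it almost arbitrarily.
Neither reduction requires knowledge of $\alpha$ and $\beta$ when $\sqrt\alpha-\sqrt\beta>\sqrt2$, apart from a slowly growing factor in the first.
Indeed, the method in Theorem~\ref{thm.tradeoff} does not use them, and by Lemmas~\ref{lem.two} and~\ref{lem.sparse}, the rate $\gamma=\log\log n/\log n$ succeeds with two votes.
This addresses the question in~\cite{MX} of how to select $\gamma$.

Some additional voting is necessary.
Fix $\gamma<1$ with $\gamma<2/(\sqrt\alpha-\sqrt\beta)^2$, and give a typical sample its true labels.
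By Stirling's formula, an unsampled vertex has exactly $\lfloor\frac\gamma2\sqrt{\alpha\beta}\log n\rfloor$ sampled neighbors in each community with probability $n^{-\gamma(\sqrt\alpha-\sqrt\beta)^2/2+o(1)}$.
These events are independent, so with high probability, a single vote produces a tie.

Nor can three votes be reduced to two in Theorem~\ref{thm.threshold}(b).
Put $d=\lambda/\theta^2$.
With high probability, the vertices in or adjacent to $V$ form a $1-e^{-d}+o(1)$ fraction of each community.
Each of the $\Omega(n)$ remaining vertices independently has no neighbor in this set with probability $n^{-\frac{\alpha+\beta}{2}(1-e^{-d})+o(1)}$, and any such vertex is still unlabeled after two votes.
For $(\alpha,\beta,\lambda)=(2.5,0.01,1.4)$, the theorem applies, but $\frac{\alpha+\beta}{2}(1-e^{-d})<0.96$, so such a vertex exists with high probability.

The walk sketch is inexpensive to form, since
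\[
B^\ell=A_V^\ell-\mu\sum_{j<\ell}(A_V^j1)(B^{\ell-1-j}1)^\top
\]
and each column of $A_V^\ell$ takes $O((C\log n)^\ell)$ operations.
For $k\leq\sqrt n$, everything outside the solver and its rounding therefore takes $n^{1+\epsilon+o(1)}$ arithmetic operations.
We do not claim that this is faster than methods that avoid semidefinite programming, such as~\cite{WZS}.

Several questions remain.
We reach the constant $\lambda=1$ only with the solver of~\cite{MNS18}.
The constant $80$ for the semidefinite program is not optimized, and it would be interesting to find the best one.
We have not treated $\lambda=1$ itself or found the exact threshold for two rounds.
Finally, we do not know whether the constant $\frac12$ in Theorem~\ref{thm.threshold}(c) can be raised to $1$.

\begin{thebibliography}{99}

\bibitem{ABH}
E.\ Abbe, A.\ S.\ Bandeira, G.\ Hall, Exact recovery in the stochastic block model, IEEE Trans.\ Inform.\ Theory 62 (2016) 471--487.

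\bibitem{AB}
P.\ Abdalla, A.\ S.\ Bandeira, Community detection with a subsampled semidefinite program, arXiv:2102.01419.

\bibitem{Ban}
A.\ S.\ Bandeira, Random Laplacian matrices and convex relaxations, Found.\ Comput.\ Math.\ 18 (2018) 345--379.

\bibitem{BPS}
S.\ Bhadra, M.\ Pensky, S.\ Sengupta, Scalable community detection in massive networks via predictive assignment, arXiv:2503.16730.

\bibitem{CRV}
P.\ Chin, A.\ Rao, V.\ Vu, Stochastic block model and community detection in the sparse graphs: A spectral algorithm with optimal rate of recovery, arXiv:1501.05021.

\bibitem{EKLM}
R.\ Eldan, G.\ Kindler, N.\ Lifshitz, D.\ Minzer, Isoperimetric inequalities made simpler, arXiv:2204.06686.

\bibitem{Fre}
D.\ A.\ Freedman, On tail probabilities for martingales, Ann.\ Probab.\ 3 (1975) 100--118.

\bibitem{GLSS}
D.\ Gavinsky, S.\ Lovett, M.\ Saks, S.\ Srinivasan, A tail bound for read-$k$ families of functions, arXiv:1205.1478.

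\bibitem{GV}
O.\ Gu\'edon, R.\ Vershynin, Community detection in sparse networks via Grothendieck's inequality, Probab.\ Theory Related Fields 165 (2016) 1025--1049.

\bibitem{HWX}
B.\ Hajek, Y.\ Wu, J.\ Xu, Achieving exact cluster recovery threshold via semidefinite programming, IEEE Trans.\ Inform.\ Theory 62 (2016), arXiv:1412.6156.

\bibitem{KMS}
V.\ Kanade, E.\ Mossel, T.\ Schramm, Global and local information in clustering labeled block models, arXiv:1404.6325.

\bibitem{Kri}
J.-L.\ Krivine, Constantes de Grothendieck et fonctions de type positif sur les sph\`eres, Adv.\ Math.\ 31 (1979) 16--30.

\bibitem{Mas}
L.\ Massouli\'e, Community detection thresholds and the weak Ramanujan property, STOC 2014, arXiv:1311.3085.

\bibitem{MX}
D.\ G.\ Mixon, K.\ Xie, Sketching semidefinite programs for faster clustering, arXiv:2008.04270.

\bibitem{MNS15}
E.\ Mossel, J.\ Neeman, A.\ Sly, Reconstruction and estimation in the planted partition model, Probab.\ Theory Related Fields 162 (2015) 431--461.

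\bibitem{MNS16}
E.\ Mossel, J.\ Neeman, A.\ Sly, Consistency thresholds for the planted bisection model, STOC 2015, 69--75.

\bibitem{MNS18}
E.\ Mossel, J.\ Neeman, A.\ Sly, A proof of the block model threshold conjecture, Combinatorica 38 (2018); numbering as in arXiv:1311.4115.

\bibitem{RBKA}
M.\ Rahmani, A.\ Beckus, A.\ Karimian, G.\ Atia, Scalable and robust community detection with randomized sketching, arXiv:1805.10927.

\bibitem{RV}
M.\ Rudelson, R.\ Vershynin, Sampling from large matrices: An approach through geometric functional analysis, J.\ ACM 54 (2007), arXiv:math/0503442.

\bibitem{SS}
O.\ Schramm, J.\ E.\ Steif, Quantitative noise sensitivity and exceptional times for percolation, Ann.\ of Math.\ 171 (2010) 619--672.

\bibitem{WZS}
P.\ Wang, Z.\ Zhou, A.\ M.-C.\ So, Non-convex exact community recovery in stochastic block model, arXiv:2006.15843.

\bibitem{YLP}
S.-Y.\ Yun, M.\ Lelarge, A.\ Proutiere, Streaming, memory limited algorithms for community detection, arXiv:1411.1279.

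\end{thebibliography}

\end{document}
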